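# CRITICAL VALUES FOR SEQUENTIAL MULTIPLE TESTING OF INDEPENDENT STREAMS: HARD TO COMPUTE, BUT NEARLY ATTAINABLE BY LOCAL SIMULATION AT SMALL ERROR LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to select by simulation the thresholds of the intersection rule and the gap rule, for $K$ independent streams with simple hypotheses. The best threshold depends on exponentially many signal configurations. For the intersection rule, we show that it is NP-hard to tell whether it needs almost no multiplicity correction or the full Bonferroni correction. We then avoid computing it, by calibrating only against configurations near the tentative decision, with polynomially many importance sampling runs per time step. With high probability over the simulation, the resulting rule has level $\alpha$ under every configuration. Up to an arbitrarily small slack in level and threshold, it also stops, on every path, no later than the rule with any valid constant threshold that is not far below $|\log\alpha|$. No symmetry or homogeneity is needed. This holds under arbitrary temporal dependence when $\alpha\lesssim M^{-1-\delta}$, where $M$ is the Bonferroni factor. For independent observations with bounded log-likelihood ratios and information bounded below, it holds when $\alpha\lesssim1/\log K$ (intersection rule) or $\alpha\lesssim K^{-\delta}$ (gap rule, i.i.d. data). Finally, we find the exact worst-case exponential cost of estimating one misclassification probability of the intersection rule, for black-box models that satisfy only a law of large numbers.

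## 1 INTRODUCTION

The error probabilities of a sequential test are rarely known in closed form, and since Siegmund (1976) importance sampling has been a standard way to compute them. Song and Fellouris (2016) brought this approach to sequential multiple testing. They considered $K$ independent streams and two procedures, the intersection rule (De and Baron 2012) and the gap rule (Song and Fellouris 2017). By a union bound, the threshold $\log(M/\alpha)$ keeps the probability of any misclassification below $\alpha$. Here $M=K$ for the first rule, and $M=m(K-m)$ for the second when there are $m$ signals. The purpose of simulation was to replace this threshold with a non-conservative one. Their estimators are logarithmically efficient under a law of large numbers and a symmetry condition. Song and Fellouris (2025) later constructed efficient mixtures of exponential tilts for light-tailed random walks, whose coordinates may be dependent and asymmetric.

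These results concern one signal configuration at a time, whereas a critical value has to work for all $2^K$, or $\binom Km$, of them. A few configurations suffice when the problem is symmetric in distribution or homogeneous (Song and Fellouris 2019). Otherwise, we know of no method that avoids enumeration and is guaranteed to be non-conservative. General-purpose guarantees, such as those of Yang, Thompson, and Sklar (2024), use a grid over the whole parameter region.

We show that two obstacles to computing the critical value of the intersection rule are real. The search over configurations is NP-hard, even for a very rough answer (Theorem 5). Moreover, without symmetry, estimating a single error probability can have exponential cost for every algorithm with black-box access to the model. We determine the exponent, and find that the estimator of Song and Fellouris (2016) attains it (Theorem 6).

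Our main contribution is that the performance of the best critical value can nevertheless be obtained with polynomially many simulation runs. We let the threshold depend on the decision that the rule is about to make, and calibrate it only against configurations near that decision. This controls the error under all configurations, including those that are never simulated. Up to a small slack, the threshold never exceeds the best constant one, provided that the latter is not far below $|\log\alpha|$. The proviso is automatic when log-likelihood ratio increments are bounded. We prove this for both rules under arbitrary temporal dependence when $\alpha\lesssim M^{-1-\delta}$ (Theorem 1). For the regular streams defined in Section 2, we extend it to $\alpha\lesssim1/\log K$ for the intersection rule (Theorem 3) and, with i.i.d. data, to $\alpha\lesssim K^{-\delta}$ for the gap rule (Theorem 4). For the intersection rule, a weaker comparison holds for arbitrary streams at every level (Theorem 2).

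The construction has several precedents. Thresholds that depend on the hypotheses appear in Lorden (1977). Restricting a worst-case calculation to plausible parameter values is the idea of Berger and Boos (1994), and data-dependent calibration is used for false discovery rates by Fithian and Lei (2022). Our sampling distribution is the mixture of Song and Fellouris (2016). The work here is to show that polynomially many configurations suffice at a random stopping time, and that almost nothing is lost against the best threshold.

Section 2 describes the problem, and Section 3 introduces local calibration. Sections 4 and 5 treat larger error levels for the two rules. Section 6 contains the hardness results, and Section 7 discusses limitations. Two technical lemmas are proved in the Appendix.

## 2 PROBLEM FORMULATION

There are $K\ge2$ independent streams. The law of stream $k\in[K]$ is either $\mathsf P_0^k$ (noise) or $\mathsf P_1^k$ (signal). For every $n$, these laws are equivalent on the first $n$ observations, with log-likelihood ratio $\lambda^k(n)$ of signal against noise. We assume that both laws can be simulated, that $\lambda^k$ can be evaluated, and that

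$$\mathsf P_0^k\big(\lambda^k(n)\to-\infty\big)=\mathsf P_1^k\big(\lambda^k(n)\to\infty\big)=1. \tag{1}$$

Let $\mathsf P_A$ be the joint law when $A$ is the set of signals. The log-likelihood ratio of $\mathsf P_C$ against $\mathsf P_A$ is

$$\lambda^{C,A}(n)=\sum_{k\in C\setminus A}\lambda^k(n)-\sum_{k\in A\setminus C}\lambda^k(n).$$

Its exponential is a $\mathsf P_A$-martingale with mean one. We repeatedly use Ville's inequality: a nonnegative supermartingale with initial mean $x$ ever reaches $y$ with probability at most $x/y$.

Each rule is described by a class $\mathcal P$ of configurations, a statistic $\Gamma(n)$ and a tentative decision $D(n)$.

- *Intersection rule.* The class $\mathcal P$ contains all subsets of $[K]$, $\Gamma(n):=\min_k|\lambda^k(n)|$, and $D(n):=\{k:\lambda^k(n)>0\}$. Two configurations are *neighbors* if they differ in one stream. Each has $M:=K$ neighbors.
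- *Gap rule.* The class $\mathcal P$ contains the subsets of size $m$, where $1\le m<K$. The set $D(n)$ consists of the streams with the $m$ largest statistics, and $\Gamma(n)$ is the difference between the $m$-th and $(m+1)$-th largest. Neighbors differ by one exchange. Each configuration has $M:=m(K-m)$ neighbors.

We write $\operatorname{dist}$ for the distance in the graph of neighbors. For both rules and $b>0$,

$$\Gamma(n)\ge b,\ D(n)\ne A\quad\Longrightarrow\quad\lambda^{C,A}(n)\ge b\ \text{ for some neighbor } C\text{ of }A. \tag{2}$$

The rule with threshold $b$ stops at $T_b:=\inf\{n:\Gamma(n)\ge b\}$. Its misclassification probability and its best critical value are

$$\alpha_A(b):=\mathsf P_A(D(T_b)\ne A),\qquad b^*(\alpha):=\inf\Big\{b>0:\max_{A\in\mathcal P}\alpha_A(b)\le\alpha\Big\}.$$

Since $\alpha_A(b)$ need not be monotone in $b$, we also use the nonincreasing function

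$$h_A(b):=\mathsf P_A(\tau_{A,b}<\infty),\qquad \tau_{A,b}:=\inf\{n:\Gamma(n)\ge b,\ D(n)\neq A\}.$$

**Lemma 1** For both rules, every $A\in\mathcal P$, $b>0$ and integer $r\ge0$,

$$\alpha_A(b)\le h_A(b)\le\min\{Me^{-b},\ \alpha_A(b)+Me^{-2b}\}, \tag{3}$$

$$\mathsf P_A\big(\Gamma(n)\ge b\text{ and }\operatorname{dist}(A,D(n))>r\text{ for some }n\big)\le(Me^{-b})^{r+1}. \tag{4}$$

*Proof.* The first inequality is immediate, and the bound $Me^{-b}$ follows from (2) and Ville's inequality. If $D(T_b)=A$, then $\lambda^{C,A}(T_b)\le-b$ for every neighbor $C$. Each of these $M$ processes subsequently reaches $b$ with conditional probability at most $e^{-2b}$, which proves (3). On the event in (4), some $C$ at distance $r+1$ from $A$ has $\lambda^{C,A}(n)\ge(r+1)b$. There are at most $M^{r+1}$ configurations at that distance, and Ville's inequality applies to each. □

Some results use further structure. We call the streams *regular*, with constants $c,d>0$, if the observations in each stream are independent under both hypotheses and the increments $Y_n^k:=\lambda^k(n)-\lambda^k(n-1)$ satisfy

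$$|Y^k_n|\le d,\qquad \mathsf E_0^k\big[e^{Y_n^k/2}\big]=\mathsf E_1^k\big[e^{-Y_n^k/2}\big]\le e^{-c}.$$

For example, Bernoulli streams are regular if their success probabilities stay away from 0 and 1 and the two hypotheses are uniformly separated. For regular streams, Ville's inequality applied to $e^{\pm\lambda^k/2}$ from time $N$ onward gives, for both rules,

$$\mathsf P_A(D(n)\ne A\text{ for some }n>N)\le Ke^{-cN}. \tag{5}$$

## 3 LOCAL CALIBRATION

Fix an accuracy $\epsilon\in(0,1/8]$, a failure probability $\gamma\in(0,1)$, an integer radius $r\ge0$, an overshoot allowance $\kappa\ge0$ and a level $\alpha<e^{-\kappa}$. Set

$$b_0:=|\log\alpha|-\kappa,\qquad J:=1+\Big\lceil\frac{\kappa+\log(2M)}{\epsilon}\Big\rceil,\qquad R:=\Big\lceil\frac{3Me^{\kappa}}{\epsilon^2}\log\frac{2^{K+1}J}{\gamma}\Big\rceil,$$

and let $\mathcal G:=\{b_0+i\epsilon:0\le i<J\}$. The largest point of this grid is at least $\log(2M/\alpha)$.

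For $A\in\mathcal P$ and $g\in\mathcal G$, a *run* selects a neighbor of $A$ uniformly at random and simulates the streams under that configuration until $\tau_{A,g}$, which is finite by (1). It returns

$$Z:=\Big(\frac1M\sum_{C:\,\operatorname{dist}(A,C)=1}\exp\{\lambda^{C,A}(\tau_{A,g})\}\Big)^{-1}.$$

By Wald's likelihood ratio identity, $Z$ has mean $h_A(g)$. By (2), $0\le Z\le Me^{-g}\le Me^{\kappa}\alpha$. Let $\widehat h_A(g)$ be the average of $R$ independent runs, and define

$$\widehat b(A):=\min\{g\in\mathcal G:\widehat h_A(g)\le(1-4\epsilon)\alpha\},\qquad \beta(C):=\max_{A:\,\operatorname{dist}(A,C)\le r}\widehat b(A).$$

The minimum exists because $Z\le\alpha/2$ at the top of the grid.

Given a function $G$ on $\mathcal G$ with $G(g)\ge g$, the *locally calibrated rule* stops at

$$\check T:=\inf\{n:\Gamma(n)\ge G(\beta(D(n)))\}$$

and decides $D(\check T)$. We take $G(g)=g$ everywhere except in Theorem 2.

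The simulations are independent of the data. We regard $\widehat b$ as defined on all of $\mathcal P$, but each value is computed only when first needed and is then stored. No simulation is needed while $\Gamma(n)<b_0$. After that, each new tentative decision requires at most

$$(M+1)^r\,JR \tag{6}$$

runs. For fixed $r$ and $\kappa$, this number is polynomial in $K$, $1/\epsilon$ and $\log(1/\gamma)$, and it does not depend on $\alpha$.

We call the locally calibrated rule *non-conservative* if, with probability at least $1-\gamma$, the simulations produce a rule with both of the following properties.

**(P1)** For every $A\in\mathcal P$, $\ \mathsf P_A(D(\check T)\ne A)\le\alpha$.

**(P2)** If $b\ge b_0$ and $\max_A\alpha_A(b)\le(1-7\epsilon)\alpha$, then $\check T\le T_{b+\epsilon}$ on every data path.

The next lemma reduces these properties to one requirement: when a threshold is too low for the true configuration, some configuration near the tentative decision should reveal this.

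**Lemma 2** Suppose that $g\le G(g)\le g+\Delta$ on $\mathcal G$. Suppose also that, for all $A\in\mathcal P$ and $g\in\mathcal G$ with $h_A(g)>(1-\epsilon)\alpha$,

$$\mathsf P_A\Big(\Gamma(n)\ge G(g)\ \text{ and }\max_{A':\,\operatorname{dist}(A',D(n))\le r}h_{A'}(g)\le(1-3\epsilon)\alpha\ \text{ for some }n\Big)\le\frac{\epsilon\alpha}{J}. \tag{7}$$

Then, with probability at least $1-\gamma$, (P1) holds and $\check T\le T_{b+\epsilon+\Delta}$ on every path, for every $b\ge b_0$ with $\max_Ah_A(b)\le(1-5\epsilon)\alpha$.

*Proof.* The variance of $Z$ is at most $Me^\kappa\alpha\,h_A(g)$. By Bernstein's inequality, the bound

$$|\widehat h_A(g)-h_A(g)|\le\epsilon\max\{h_A(g),\alpha\}$$

fails with probability at most $2\exp\{-R\epsilon^2/(3Me^\kappa)\}\le\gamma/(2^KJ)$. With probability at least $1-\gamma$, it therefore holds for all $A$ and $g$. Fix such an outcome.

If $b\ge b_0$ and $h_A(b)\le(1-5\epsilon)\alpha$, then $\widehat h_A(g)\le(1-4\epsilon)\alpha$ at all grid points $g\ge b$. Hence $\widehat b(A)\le b+\epsilon$, which proves the comparison of stopping times.

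The same bound gives $h_{A'}(\widehat b(A'))\le(1-3\epsilon)\alpha$ for every $A'$. By monotonicity,

$$h_{A'}(\beta(C))\le(1-3\epsilon)\alpha\quad\text{whenever }\operatorname{dist}(A',C)\le r. \tag{8}$$

Fix $A$, and let $g_A$ be the smallest grid point with $h_A(g_A)\le(1-\epsilon)\alpha$. An error with $\beta(D(\check T))\ge g_A$ implies $\tau_{A,g_A}<\infty$, which has probability at most $(1-\epsilon)\alpha$. By (8), an error with $\beta(D(\check T))=g<g_A$ implies the event in (7). Summing over these values of $g$ adds at most $\epsilon\alpha$, which proves (P1). □

**Remark 1** The event in (7) requires $\operatorname{dist}(A,D(n))>r$, since otherwise $A'=A$ enters the maximum. Also, if (7) holds with $G(g)=g$, then the rule is non-conservative provided that

$$h_A(b)\le\alpha_A(b)+2\epsilon\alpha\quad\text{whenever } b\ge b_0\text{ and }\alpha_A(b)\le\alpha. \tag{9}$$

**Theorem 1** Consider either rule, for arbitrary independent streams satisfying (1). The locally calibrated rule is non-conservative if

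$$Me^{2\kappa}\alpha\le\epsilon\qquad\text{and}\qquad(Me^\kappa\alpha)^{r+1}\le\epsilon\alpha/J. \tag{10}$$

In particular, if $\delta>0$ and $r>1/\delta$, this is the case for all $\alpha\le\alpha_0M^{-1-\delta}$, where $\alpha_0>0$ depends only on $\delta,r,\epsilon,\kappa$.

*Proof.* We have $e^{-b_0}=e^\kappa\alpha$. Thus (4) and the second condition give (7), while (3) and the first condition give (9). The second condition can be written as $\alpha^rJM^{r+1}\le\epsilon e^{-(r+1)\kappa}$. If $\alpha\le\alpha_0M^{-1-\delta}$, its left side is at most $\alpha_0^rJM^{1-r\delta}$, and $JM^{1-r\delta}$ is bounded in $M$. Both conditions therefore hold for small $\alpha_0$. □

**Remark 2** The restriction $b\ge b_0$ in (P2) only accounts for overshoot. Suppose that $\mathsf P_A(\Gamma(T_b)>b+x)\le1/2$ for all $A$ and all $b\le|\log\alpha|$. The likelihood of $D(n)$ is $e^{\Gamma(n)}$ times that of its best neighbor. Under the uniform prior on $\mathcal P$, the posterior probability of error is therefore at least $1/(1+e^{\Gamma(T_b)})$, and

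$$\max_A\alpha_A(b)\ge e^{-b-x}/4 .$$

Hence, if $\kappa\ge x+\log4$, no threshold below $b_0$ has level $\alpha$, and (P2) extends to every $b>0$. For regular streams, $\kappa=2d+2$ suffices.

If instead $K$ is fixed and each $\lambda^k(n)/n$ has a nonzero constant almost sure limit under each hypothesis, the increments of $\Gamma(n)$ are $o(n)$. We may then take $\kappa=o(|\log\alpha|)$ and $r=1$ as $\alpha\to0$. Condition (10) holds eventually, and (6) is $\alpha^{-o(1)}$ without any symmetry assumption.

**Remark 3** For regular streams, a run lasts more than $n$ steps with probability at most $Ke^{g/2-cn}$. Its expected length is thus $O(\log(K/\alpha))$, and the expected number of simulated observations per time step is polynomial as well.

## 4 INTERSECTION RULE

When $K\alpha$ is large, (4) is uninformative, and the true configuration may be far from the tentative decision. However, condition (7) does not require us to find the true configuration. It suffices to find one whose error probability is nearly as large. The next lemma bounds the total effect of changing the hypotheses of individual streams, and the bound does not involve $K$.

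**Lemma 3** Consider the intersection rule. Fix $A$, $g>0$ and an integer $N$ such that $h:=\mathsf P_A(\tau_{A,g}\le N)>0$. There are weights $a_k\ge0$ such that

$$\sum_{k=1}^Ka_k\le1+e^g\log(N/h),\qquad h_{A\triangle U}(g)\ge h\Big(1-\sum_{k\in U}a_k\Big)\quad\text{for every }U\subset[K].$$

*Proof.* Write $\tau=\tau_{A,g}$ and $\pi_n:=\mathsf P_A(\tau=n)/h$ for $n\le N$. On $\{\tau\le N\}$, let $j^*$ be the smallest element of $D(\tau)\triangle A$. Let $p_k(n)$ be the probability of $\{|\lambda^k(n)|<g\}$ under the hypothesis that $A$ assigns to stream $k$, and $\bar p_k(n)$ its probability under the other hypothesis. Set

$$a_k:=\mathsf P_A(j^*=k\mid\tau\le N)+\sum_{n\le N}\pi_n\,\bar p_k(n).$$

Draw a sample from $\mathsf P_A$ and compute $\tau$ and $j^*$. Then replace each stream in $U$ by an independent stream drawn under the other hypothesis. The new sample has law $\mathsf P_{A\triangle U}$. Suppose that $\tau\le N$, that $j^*\notin U$, and that every replacement stream is outside $(-g,g)$ at time $\tau$. Then the new sample has $\Gamma(\tau)\ge g$ and misclassifies stream $j^*$. A union bound gives the second assertion.

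A change of measure gives $\bar p_k(n)\le e^gp_k(n)$. By independence,

$$h\pi_n\le\prod_k(1-p_k(n))\le\exp\Big\{-\sum_kp_k(n)\Big\}.$$

Since the entropy of $\pi$ is at most $\log N$, it follows that

$$\sum_ka_k\le1+e^g\sum_{n\le N}\pi_n\log\frac1{h\pi_n}\le1+e^g\log(N/h).\qquad\square$$

**Theorem 2** Consider the intersection rule, for arbitrary independent streams satisfying (1), any $\alpha<e^{-\kappa}$ and any $r\ge0$. Let $N\ge1$ be an integer such that $\mathsf P_A(D(n)\ne A\text{ for some }n>N)\le\epsilon\alpha$ for all $A$. Take $G(g)=g+\Delta$, where

$$\Delta:=\log\frac{\log(6N/\alpha)}{\epsilon}+\frac1{r+1}\log\frac{J}{\epsilon\alpha}.$$

Then, with probability at least $1-\gamma$, (P1) holds and $\check T\le T_{b+\epsilon+\Delta}$ on every path, for every $b\ge b_0$ with $\max_Ah_A(b)\le(1-5\epsilon)\alpha$.

Such an $N$ exists by (1). If it is at most polynomial in $K$ and the other parameters are fixed, then $\Delta=O(\log\log K)$.

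*Proof.* We verify (7). Suppose that $h_A(g)>(1-\epsilon)\alpha$. In Lemma 3 we then have $h>(1-2\epsilon)\alpha\ge\alpha/2$, so

$$\sum_ka_k\le e^g\log(6N/\alpha).$$

Let $W$ be the set of streams whose statistic ever has the wrong sign and absolute value at least $g+\Delta$. Under $\mathsf P_A$, streams belong to $W$ independently, each with probability at most $e^{-g-\Delta}$.

We claim that on the event in (7),

$$\sum_{k\in W\setminus F}a_k>\epsilon\quad\text{for every }F\subset[K]\text{ with }|F|\le r. \tag{11}$$

Indeed, let $n$ be a time as in (7), so that $D(n)\triangle A\subset W$. If (11) fails for some $F$, put $U:=(D(n)\triangle A)\setminus F$. Then $A\triangle U$ is within distance $r$ of $D(n)$. Lemma 3 gives $h_{A\triangle U}(g)\ge(1-\epsilon)h>(1-3\epsilon)\alpha$, a contradiction.

Let $\Sigma$ be the sum of $a_{k_1}\cdots a_{k_{r+1}}$ over ordered tuples of distinct elements of $W$. Summing over one index at a time shows that (11) implies $\Sigma>\epsilon^{r+1}$. By independence, $\mathsf E_A\Sigma\le(e^{-g-\Delta}\sum_ka_k)^{r+1}$. Markov's inequality therefore bounds the probability in (7) by

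$$\big(\epsilon^{-1}e^{-\Delta}\log(6N/\alpha)\big)^{r+1}=\epsilon\alpha/J.$$

Lemma 2 completes the proof. □

For regular streams the margin $\Delta$ can be removed, and the comparison holds with the misclassification probability itself.

**Theorem 3** Consider the intersection rule for regular streams, and set $\kappa=2d+2$. There are $r=r(c,d)$ and $\alpha_0=\alpha_0(c,d,\epsilon)>0$ such that the locally calibrated rule is non-conservative for all $K\ge2$ and $\alpha\le\alpha_0/\log K$. Moreover, (P2) holds for every $b>0$.

*Proof.* Lemma 5 in the Appendix gives (7). By Remarks 1 and 2, it remains to prove (9). Let $N:=\lceil c^{-1}\log(K/\alpha^2)\rceil$. As $\alpha_0\to0$, we have $N\alpha\to0$ uniformly over the stated range. We may also assume that $b_0>d$.

Fix $A$ and $b\ge b_0$. Put $S^k:=\lambda^k$ for $k\in A$ and $S^k:=-\lambda^k$ otherwise, and let $p_k(n):=\mathsf P_A(|S^k(n)|<b)$. We have

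$$h_A(b)-\alpha_A(b)=\mathsf P_A\big(D(T_b)=A,\ \tau_{A,b}<\infty\big). \tag{12}$$

By (5), the part of this event with $T_b>N$ has probability at most $\alpha^2$. After a correct stop at time $n$, the process $S^k$ reaches $-b$ with conditional probability at most $e^{-b-S^k(n)}$. By independence and Lemma 4(ii), the remaining part has probability at most

$$\sum_{n\le N}\sum_ke^{-b}\,\mathsf E_A\big[e^{-S^k(n)};S^k(n)\ge b\big]\prod_{j\ne k}(1-p_j(n))\le C_0e^{-2b}\sum_{n\le N}\sum_kp_k(n)\prod_{j\ne k}(1-p_j(n)).$$

The inner sum on the right is the probability that exactly one statistic lies in $(-b,b)$ at time $n$. Hence (12) is at most $\alpha^2(1+C_0e^{2\kappa}N)$, which is below $2\epsilon\alpha$ for small $\alpha_0$. □

## 5 GAP RULE

For the gap rule, the interval that must be free of statistics has a random location. We therefore compare $h_A$ with $\alpha_A$ in a different way, using exchangeability in time.

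**Theorem 4** Consider the gap rule for regular streams whose observations are i.i.d. within each stream under each hypothesis. Set $\kappa=2d+2$ and let $\delta>0$. There are $r=r(c,d)$ and $\alpha_0=\alpha_0(c,d,\epsilon,\delta)>0$ such that the locally calibrated rule is non-conservative for all $K$, $m$ and $\alpha\le\alpha_0K^{-\delta}$. Moreover, (P2) holds for every $b>0$.

*Proof.* Since $K^{-\delta}\log K$ is bounded, Lemma 5 gives (7) for small $\alpha_0$. Again it remains to prove (9). Let $N:=\lceil c^{-1}\log(K/\alpha^2)\rceil$, which is now $O(|\log\alpha|)$.

Fix $A$, $b\ge b_0$ and $t<n\le N$. The event $E_n:=\{\Gamma(n)\ge b,\ D(n)\ne A\}$ has probability at most $h_A(b)$. Condition on the unordered collection of the first $n$ increment vectors. This determines $E_n$ and $D(n)$, and leaves the order of the vectors uniformly random.

On $E_n$, let $k$ and $j$ be the smallest elements of $A\setminus D(n)$ and $D(n)\setminus A$. Conditionally, $\lambda^k(t)-\lambda^j(t)$ is a sum of $t$ draws without replacement from numbers in $[-2d,2d]$ with negative average. A correct stop at time $t$ requires this sum to be at least $b$. Hoeffding's inequality also holds for sampling without replacement (Hoeffding 1963, Section 6), so this has conditional probability at most $\exp\{-b^2/(8d^2t)\}$.

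Identity (12) holds for the gap rule too. Summing over $t$ and $n$, and using (5) for later times, we obtain

$$h_A(b)-\alpha_A(b)\le\alpha^2+N^2\exp\{-b_0^2/(8d^2N)\}\,h_A(b).$$

The coefficient of $h_A(b)$ on the right tends to zero uniformly as $\alpha_0\to0$. This proves (9). □

## 6 LIMITS OF OFFLINE COMPUTATION

This section concerns the intersection rule. We first show that $b^*(\alpha)$ cannot be approximated efficiently in advance, unless $\mathrm P=\mathrm{NP}$. The input consists of $\alpha$ and, for each stream, a table of the rational probabilities of its possible paths up to a finite time, under both hypotheses. After that time, each stream is i.i.d. Bernoulli with parameter $1/3$ under noise and $2/3$ under signal.

**Theorem 5** For every $\delta\in(0,1)$, it is NP-hard to distinguish between

$$b^*(\alpha)\ge|\log\alpha|+\log K-3\qquad\text{and}\qquad b^*(3\alpha/4)\le|\log\alpha|+\delta\log K,$$

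even when $\alpha\le K^{-3}$.

*Proof.* Consider systems of $q$ linear equations modulo 2, each in three distinct variables. By Håstad (2001), it is NP-hard to distinguish systems in which some assignment satisfies at least $0.95q$ equations from those in which none satisfies more than $0.55q$. By repeating equations we may take $q$ large.

For each equation, list the four assignments to its variables that satisfy it. Call these *patterns*, and number them $t=1,\dots,4q$. An assignment to all variables matches as many patterns as it satisfies equations.

Put $Q:=q^{\lceil3/\delta\rceil}$, $\ell:=80qQ$ and $V:=150\ell$. We create $\ell$ streams for each of the at most $3q$ variables, and $V$ streams for each pattern. Thus $4qV\le K\le4.02qV$. Let $u:=K^4$ and $\eta:=qV/(uQ)$. For the moment we allow infinite log-likelihood ratios. Up to time $4q+2$, all observations not described below are uninformative.

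- A *variable stream* shows at time 1 a bit $s$, which equals the index of its true hypothesis with odds $uQ:1$, and an independent uniform $t\in[4q]$. If pattern $t$ assigns $1-s$ to its variable, the stream raises a flag at time $t+1$ with probability $1/Q$ when $s$ is correct, and with probability 1 otherwise. At time $t+2$ it reveals its hypothesis.
- A *stream for pattern $t$* shows one bit at time 1 and another at time $t+1$. Under signal, both are 1. Under noise, they are independently 1 with probabilities $1/u$ and $1/Q$. At time $t+2$ it reveals its hypothesis.

The possible values of $|\lambda^k(n)|$ are $\log u$, $\log(uQ)$ and $\infty$. A variable stream has $|\lambda^k(n)|=\log u$ exactly at the time when it raises a flag.

Suppose first that some assignment matches at least $0.95q$ patterns. Give the variable streams the corresponding hypotheses, and make all pattern streams noise. For a given stream of a matched pattern $t$, consider the event that both its bits are 1, all other pattern streams start with 0, and all variable streams show the correct bit. This event has probability at least $(1-K/u)/(uQ)$. On it, the rule stops wrongly at time 1 if $b\le\log u$, and at time $t+1$ if $\log u<b\le\log(uQ)$. These events are disjoint, so

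$$\max_A\alpha_A(b)\ge0.9\,\eta\quad\text{for all }b\le\log(uQ). \tag{13}$$

Suppose next that no assignment matches more than $0.55q$ patterns. Fix $A$ and $b\in(\log u,\log(uQ)]$. Assign to each variable the majority hypothesis among its streams. If pattern $t$ is unmatched, at least $\ell/2$ streams each raise a flag at time $t+1$ with probability at least $1/(8qQ)$. Hence the probability of no flag at that time is at most $e^{-5}$.

An error requires one of two events. Either some variable stream shows an incorrect bit, or a noise stream of some pattern $t$ shows two ones and there is no flag at time $t+1$. Therefore

$$\alpha_A(b)\le\frac{3q\ell+V(0.55q+4qe^{-5})}{uQ}\le0.6\,\eta. \tag{14}$$

To make the laws equivalent, replace $\mathsf P_i^k$ up to time $4q+2$ by $(1-\zeta)\mathsf P_i^k+\zeta\mathsf P^k_{1-i}$, where $\zeta:=1/(100KuQ)$. This applies the same odd, strictly increasing map to all log-likelihood ratios. The two finite levels become $b_1\le\log u$ and $b_2\ge\log(uQ)-1$. The probability of any event changes by at most $K\zeta\le0.01\eta$.

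Take $\alpha:=0.85\eta\le K^{-3}$. In the first case, (13) gives $b^*(\alpha)\ge b_2\ge\log(K/\alpha)-3$. In the second case, (14) gives

$$b^*(3\alpha/4)\le b_1\le|\log\alpha|+\log(10200\,q^2)\le|\log\alpha|+\delta\log K$$

for large $q$. The reduction takes polynomial time. □

For large $K$, Theorem 1 applies to these instances with $r=1$, $\kappa=0$ and $\epsilon=1/28$. There is no contradiction. Local calibration needs to recognize an unfavorable configuration only when the data point toward it.

We now turn to a single configuration $A$. The stability condition of Song and Fellouris (2016) is that there are positive numbers $\mathcal I_0^k,\mathcal I_1^k$ such that, for all $k$ and $x>0$,

$$\sum_n\mathsf P_0^k\big(|\lambda^k(n)/n+\mathcal I_0^k|>x\big)+\sum_n\mathsf P_1^k\big(|\lambda^k(n)/n-\mathcal I_1^k|>x\big)<\infty. \tag{15}$$

Let $(v_k,w_k):=(\mathcal I_1^k,\mathcal I_0^k)$ for $k\in A$, and $(v_k,w_k):=(\mathcal I_0^k,\mathcal I_1^k)$ otherwise. For nonempty $U\subset[K]$, define

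$$\mu(U):=\min\Big\{\min_{k\in U}w_k,\ \min_{k\notin U}v_k\Big\},\qquad\rho:=\min_{U\neq\emptyset}\frac{\sum_{k\in U}w_k}{\mu(U)}\ \ge1.$$

We consider models on a finite alphabet. A *query* specifies a stream and a finite history, and returns the conditional law of the next observation under both hypotheses. An algorithm may be randomized and adaptive, may know the numbers $\mathcal I_i^k$, and has unlimited computing power. It *succeeds* at $b$ if its output is within a factor of two of $\alpha_A(b)$.

**Theorem 6** Fix $K$, $A$ and the numbers $\mathcal I_i^k$.

(i) Let $s>\rho-1$. For every model satisfying (15), the estimator of Song and Fellouris (2016), with a budget of $e^{sb}$ queries, succeeds with probability tending to one as $b\to\infty$.

(ii) Let $0\le s<\rho-1$. For every algorithm that makes at most $e^{sb}$ queries, there is a model satisfying (15) on which its success probability has lower limit at most $1/2$ as $b\to\infty$.

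*Proof.* (i) Let $U$ attain $\rho$, and put $C:=A\triangle U$. Under $\mathsf P_C$, almost surely $T_b/b\to1/\mu(U)$, $\lambda^{C,A}(T_b)/b\to\rho$, and $D(T_b)=C$ for large $b$. Wald's identity gives $\alpha_A(b)\ge e^{-(\rho+o(1))b}$.

One replication of their estimator samples from the neighbor mixture until $T_b$, and returns the inverse likelihood ratio times the indicator of an error. It is unbiased and bounded by $Ke^{-b}$, so its relative variance is at most $e^{(\rho-1+o(1))b}$. Its expected length is $O(b)$, by (15) and the inclusion $\{T_b>n\}\subset\{\Gamma(n)<b\}$. Take $\lceil e^{s'b}\rceil$ replications with $\rho-1<s'<s$, and apply the inequalities of Chebyshev and Markov.

(ii) Choose $s'\in(s,\rho-1)$. Let $\underline I$ and $\overline I$ be the smallest and largest of the $\mathcal I_i^k$, and let $Q\ge e^{2\rho\overline I}$ be an integer. By exchanging the hypotheses of stream 1 if necessary, assume that $1\notin A$.

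*Construction.* Each observation consists of a bit and an independent uniform symbol from $[Q]$. Let $x^k(n)$ and $y^k(n)$ be positive nondecreasing sequences, determined by the symbols of stream $k$ before time $n$. Consider the process that starts at 1 and equals $e^{x^k(n)}$ or $e^{-y^k(n)}$ according as the $n$-th bit is 1 or 0. There are unique conditional probabilities for the bits that make it a martingale. These define $\mathsf P_0^k$, and we take the martingale as the density process of $\mathsf P_1^k$. Given all the symbols, the $n$-th bit is 1 with $\mathsf P_0^k$-probability at most $e^{-x^k(n)}$, and it is 0 with $\mathsf P_1^k$-probability at most $e^{-y^k(n)}$.

Choose $b_1>2\overline I$ and $b_{i+1}>\max\{2b_i,\overline In_i\}$, where $n_i:=\lceil b_i/\underline I\rceil$. For each $i$, choose a switch $\sigma_i\in\{0,1\}$ and a word $\omega_i\in[Q]^{\ell_i}$, where $\ell_i:=\lceil s'b_i/\log Q\rceil<b_i/\overline I$. Set $x^k(n)=n\mathcal I_1^k$ and $y^k(n)=n\mathcal I_0^k$, with one exception. If $\sigma_i=1$ and the symbols of stream 1 begin with $\omega_i$, then

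$$x^1(n)=b_i\quad\text{for}\quad b_i/\mathcal I_1^1\le n\le n_i.$$

These time windows are disjoint. Since $\sum_in_iQ^{-\ell_i}<\infty$, every such model satisfies (15).

*Effect of a switch.* Let $b=b_i$. We always have $b/\overline I\le T_b\le n_i$, and only the $i$-th window meets this range. If $\sigma_i=0$, misclassifying exactly the streams in $U$ at time $n$ requires $n\mu(U)\ge b$, and has probability at most $\exp\{-n\sum_{k\in U}w_k\}$. Hence

$$\alpha_A(b)\le2^Kn_ie^{-\rho b}.$$

If $\sigma_i=1$, condition on stream 1 beginning with $\omega_i$. Under $\mathsf P_{A\cup\{1\}}$, the decision is then correct with probability at least $1-Ke^{-b}$, and in that case $\lambda^1(T_b)=b$. For large $i$, Wald's identity gives

$$\alpha_A(b)\ge\tfrac12Q^{-\ell_i}e^{-b}\ge e^{-(1+s')b}/(2Q).$$

Since $1+s'<\rho$, no output succeeds in both cases when $i$ is large.

*Indistinguishability.* Draw all switches and words independently and uniformly. Changing $\sigma_i$ affects the answer to a query only if the queried history begins with $\omega_i$. When $\sigma_i=0$, the queries are independent of $\omega_i$, so such a query occurs with probability at most $e^{sb_i}Q^{-\ell_i}\to0$. The average success probability at $b_i$ is therefore at most $1/2+o(1)$. By Fatou's lemma, there is a model on which the lower limit is at most $1/2$. □

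**Remark 4** We have $\rho=1$ if and only if some stream $j$ satisfies $w_j\le v_k$ for all $k\ne j$. This is therefore the exact condition under which subexponential black-box estimation is possible throughout the class (15). The symmetry condition $\mathcal I_0^k=\mathcal I_1^k$ implies it. In contrast, if $v_k=v<w=w_k$ for all $k$, the optimal cost exponent is $\min\{w/v,K\}-1$.

## 7 DISCUSSION

The results above are guarantees on cost and performance, and we report no numerical experiments. We have not optimized $r$ or $\alpha_0$. Radius one suffices when $\alpha$ is small compared with $1/(M^2\log M)$, but the radius in Theorems 3 and 4 can be large for weakly informative streams.

Several questions remain open. For arbitrary streams at moderate levels, Theorem 2 has the margin $\Delta$ and compares with $h_A$ rather than $\alpha_A$. We do not know whether either feature is necessary. Theorems 5 and 6 use specially constructed streams with temporal dependence, and do not establish hardness for i.i.d. data or for the gap rule. Finally, independence across streams is used in (4) and in Lemma 3. Dependent streams and composite hypotheses would require a different notion of a nearby configuration.

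## A APPENDIX

Both lemmas in this appendix concern regular streams with constants $c$ and $d$.

**Lemma 4** Fix $k$ and $n$. Write $\lambda=\lambda^k(n)$, $F(x):=\mathsf P_0^k(\lambda\ge x)$ and $C_0:=e^{2d}/(e^c-1)$.

(i) For $x\ge0$, $\ F(x)\le e^{-c}F(x-2d)$.

(ii) For $b>d$, $\ \mathsf E_1^k[e^{-\lambda};\lambda\ge b]\le C_0e^{-b}\,\mathsf P_1^k(|\lambda|<b)$.

Both statements remain true when the hypotheses are exchanged and $\lambda$ is replaced by $-\lambda$.

*Proof.* We use the Loomis–Whitney inequality for product probability measures (Finner 1992). It states that if $n\ge2$ and each event $B_i$ does not depend on coordinate $i$, then

$$\mathsf P\Big(\bigcap_{i=1}^nB_i\Big)^{n-1}\le\prod_{i=1}^n\mathsf P(B_i).$$

Take $B_i:=\{\lambda-Y_i^k\ge x-d\}$. Since $\{\lambda\ge x\}\subset B_i\subset\{\lambda\ge x-2d\}$, we obtain $F(x)\le F(x)^{1/n}F(x-2d)$. This also holds for $n=1$, because then $F(x)>0$ implies $F(x-2d)=1$. For $x\ge0$ we have $F(x)\le\mathsf E_0^k[e^{\lambda/2}]\le e^{-cn}$, which proves (i).

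The left side of (ii) equals $F(b)$. By a change of measure and (i),

$$\mathsf P_1^k(|\lambda|<b)\ge\mathsf P_1^k(b-2d\le\lambda<b)\ge e^{b-2d}\big(F(b-2d)-F(b)\big)\ge e^{b-2d}(e^c-1)F(b).\qquad\square$$

**Lemma 5** Let $\kappa=2d+2$, $s:=\lceil50d/c\rceil$ and $r:=2s$. There is $\alpha_0=\alpha_0(c,d,\epsilon)>0$ such that, for both rules, (7) holds with $G(g)=g$ whenever $\alpha\le\alpha_0/\log K$.

*Proof.* Let $N:=\lceil c^{-1}\log(K/\alpha^2)\rceil$. As $\alpha_0\to0$, both $N\alpha$ and $J\alpha$ tend to zero uniformly over the stated range. We may assume that $b_0\ge1$.

Fix $A$ and $g\ge b_0$. Suppose that $\Gamma(n)\ge g$ and $\operatorname{dist}(A,D(n))>r$ for some $n\le N$. Then either the following event occurs, or its mirror image for the signal streams does:

> Some open interval of length $g/2$ in $(0,\infty)$ contains no statistic at time $n$, and at least $s$ noise streams lie at or above its right endpoint.

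For the intersection rule, this is because $(-g,g)$ is empty and at least $s$ errors are of the same type. For the gap rule, there are more than $r$ errors of each type, and the gap has its upper endpoint at or above $g/2$ or its lower endpoint at or below $-g/2$.

Put $w:=g/5$. The empty interval contains $[iw,(i+1)w]$ for some integer $i\ge0$ with $(i+1)w\le Nd$. There are at most $5Nd$ such integers. Fix $n$ and $i$, and condition on the set of noise streams with $\lambda^k(n)\ge iw$. This set must have at least $s$ members, all of which satisfy $\lambda^k(n)\ge(i+1)w$. By independence and Lemma 4(i), this has conditional probability at most

$$\exp\{-sc\lfloor g/(10d)\rfloor\}\le e^{sc}e^{-5g}.$$

We sum over $n$, $i$ and the two mirror cases, and use (5) for $n>N$. This gives

$$\mathsf P_A\big(\Gamma(n)\ge g,\ \operatorname{dist}(A,D(n))>r\text{ for some }n\big)\le\alpha^2+10dN^2e^{sc+5\kappa}\alpha^5.$$

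For small $\alpha_0$, the right side is at most $2\alpha^2\le\epsilon\alpha/J$. Remark 1 now gives (7). □
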